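# A minimax inequality for the Kaplan–Meier estimator under censoring chosen after seeing the data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A right censored sample is censored a second time by someone who has seen all the lifetimes. The new censoring times are taken from a given family, stable under monotone changes of time, and they spare at least a fixed proportion of the subjects. We compare the Kaplan–Meier estimator with every symmetric estimator, for a weighted supremum norm. Up to a factor $1-\varepsilon$ and a term of order $n^{-1/2}$, the worst case risk that an estimator saves is at most its own risk under ordinary censoring. If a fixed proportion of the subjects can be withdrawn, in polynomially many complete orders, the Kaplan–Meier estimator is asymptotically minimax, constant included. For some other families it is not, and the trade-off is attained. The proofs rest on a finite sample form of Tsiatis' nonidentifiability theorem.

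*Key words:* Kaplan–Meier estimator, informative censoring, minimax risk, exponential inequality, Hellinger distance

## 1. INTRODUCTION

The empirical distribution function $F_n$ of an $n$-sample from $F$ satisfies the inequality of Dvoretzky, Kiefer and Wolfowitz (DKW) [7]. With Massart's constant [16], it reads

$$\mathbb P\big(\sqrt n\,\|F_n-F\|_\infty>\lambda\big)\le 2e^{-2\lambda^2}.$$

It was introduced as a tool for proving that $F_n$ is asymptotically minimax. This paper describes another link between the two properties, for censored data.

In the *ordinary model*, the lifetimes $X_1,\dots,X_n$ and the censoring times $Y_1,\dots,Y_n$ are independent nonnegative variables with distribution functions $F$ and $G$. One observes $Z=(Z_1,\dots,Z_n)$, where

$$Z_i=(W_i,\delta_i),\qquad W_i=X_i\wedge Y_i,\qquad \delta_i=\mathbf 1_{\{X_i\le Y_i\}}.$$

For a data set $z=((w_i,\delta_i))_{i\le n}$, let $\widehat F_z$ and $\widehat G_z$ be the Kaplan–Meier estimators [13] of $F$ and $G$. Deaths precede censorings in case of ties. Bitouzé, Laurent and Massart [1] proved that, for an absolute constant $C$ and all $F,G$,

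$$\mathbb P\big(\sqrt n\,\|(1-G)(\widehat F_Z-F)\|_\infty>\lambda\big)\le 2.5\,e^{-2\lambda^2+C\lambda}.\tag{1}$$

Suppose now that the sample is censored again, with all the lifetimes in view. For example, subjects are withdrawn in the order of a score unrelated to survival, but the score and the dates are picked afterwards. Any one choice would be harmless if fixed in advance, yet the selected one can bias the Kaplan–Meier estimator. The observations are no longer independent, so they may carry traces of the selection. *Can another estimator use these traces to resist better, and still satisfy* (1)?

Let $N\le n$. A *plan* is a vector $c\in[0,\infty]^N$, completed by $c_i=\infty$ for $i>N$. The first $N$ subjects are called *exposed*. We write $Z^c$ for the data obtained when $Y_i$ is replaced by $Y_i\wedge c_i$. A nonempty family $\mathcal C$ of plans is *stable* if it contains $(\varphi(c_i))_{i\le N}$ whenever $c\in\mathcal C$ and $\varphi:[0,\infty]\to[0,\infty]$ is nondecreasing. Such a family restricts the order of the withdrawals and leaves their dates free.

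An *estimator* is a measurable map $z\mapsto T_z$ into the right-continuous $[0,1]$ valued functions, which is symmetric in the $n$ observations. It may depend on $\mathcal C$. Symmetry expresses that the statistician does not know which subjects were exposed. We use the loss proposed in Section 5.1 of [1],

$$L(T,F,z)=\sup_{t\le w_{(n)}}\big(1-\widehat G_z(t)\big)\,|T_z(t)-F(t)|,$$

where $w_{(n)}=\max_i w_i$. The risk under censoring chosen from $\mathcal C$, and the risk in the ordinary model, are

$$\mathcal R_n(T)=\sup_{F,G}\ \mathbb E\sup_{c\in\mathcal C}L(T,F,Z^c),$$

$$r_n(T)=\sup_{F,G}\ \mathbb E\sup_{t\le W_{(n)}}\big[(1-G)\wedge(1-\widehat G_Z)\big](t)\,|T_Z(t)-F(t)|.$$

Since $r_n$ uses the smaller of the two weights, $r_n(T)\le\mathcal R_n(T)$ for every stable family, and $r_n(T)=O(n^{-1/2})$ whenever $T$ satisfies (1). Our main result is the following.

**THEOREM 1.** – *Let $\gamma,\varepsilon\in\,]0,1[$. There is a constant $C(\gamma,\varepsilon)$ such that, for all $n$, all $N\le(1-\gamma)n$, every stable family $\mathcal C$ and every estimator $T$,*

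$$\mathcal R_n(T)+r_n(T)\ \ge\ (1-\varepsilon)\,\mathcal R_n(\widehat F)-\frac{C(\gamma,\varepsilon)}{\sqrt n}.\tag{2}$$

Under these assumptions the answer to the question is therefore negative, even at the level of the leading constant, as soon as $\sqrt n\,\mathcal R_n(\widehat F)\to\infty$. We shall see that (2) can be an asymptotic equality with both terms on the left contributing. We shall also see that $r_n(T)$ can be removed asymptotically when $N$ is proportional to $n$ and $\mathcal C$ consists of polynomially many complete orders.

In the ordinary model, the asymptotic optimality of $\widehat F$ is due to Wellner [23], who later studied the constant in (1) [24]. Recent work gives bounds for non-identically distributed data (Bladt et al. [2]) and bands valid for all sample sizes at once (Hultberg et al. [12], Musta and Patilea [18]). Martingale methods allow censoring to depend on the past (Gill [8]). These results do not cover censoring that depends on the future of the whole sample.

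The closest earlier results are at the level of the population. Tsiatis [22] showed that i.i.d. dependent censoring cannot be distinguished from independent censoring, and Peterson [19] bounded the resulting uncertainty. Donoho and Liu [5] showed that minimum distance functionals have optimal bias within a factor two. To argue in this way here, one must make dependent data look like an i.i.d. sample. This is usually done by keeping a small subsample, as in Diaconis and Freedman [4], or in Blanc and Valiant [3] for adaptive adversaries. Subsampling changes the scale of the risk. We keep all $n$ subjects instead, and expose them to a weak competing risk with random hazard.

Section 2 gives the consequences of Theorem 1 and examines its sharpness. Section 3 states the finite sample form of Tsiatis' theorem. The proofs are in Section 4 and Appendix A.

## 2. MINIMAX BOUNDS FOR THE KAPLAN–MEIER ESTIMATOR

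### 2.1. The size of the minimax risk

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$, and set

$$\Delta_n=\mathbb E\sup_{c\in\mathcal C}\Big|\frac1n\sum_{i\le N}\big(\mathbf 1_{\{U_i\le c_i\}}-c_i\wedge1\big)\Big|+\frac1{\sqrt n}.$$

**THEOREM 2.** – *Let $\mathcal C$ be stable. For all $F,G$ and $\lambda>0$,*

$$\mathbb P\Big(\sup_{c\in\mathcal C}L(\widehat F,F,Z^c)>3\Delta_n+\frac{3\lambda}{\sqrt n}\Big)\le e^{-2\lambda^2}.$$

*If $N\le(1-\gamma)n$, then*

$$\Delta_n/C(\gamma)\le\inf_T\mathcal R_n(T)\le\mathcal R_n(\widehat F)\le3\Delta_n .$$

The upper bounds follow easily from Duhamel's equation, in the spirit of [1]. The lower bound uses Theorem 1. The two theorems immediately give:

**COROLLARY 1.** – *Consider stable families with $N\le(1-\gamma)n$ for a fixed $\gamma>0$, and $\sqrt n\,\Delta_n\to\infty$. Every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \mathcal R_n(T_n)/\mathcal R_n(\widehat F)\ge 1/2 .$$

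*If the $T_n$ satisfy* (1) *for all $F,G$, or more generally if $r_n(T_n)=o(\Delta_n)$, this lower limit is at least $1$.*

*Remark 1.* – Known results give the order of $\Delta_n$ in natural cases. Let $D_k(N)$ be the expected supremum, over the lower layers (down-sets) of $[0,1]^k$, of the absolute difference between the empirical measure of $N$ uniform points and Lebesgue measure. Then

$$D_1(N)\asymp N^{-1/2},\qquad D_2(N)\asymp N^{-1/2}(\ln N)^{3/4},\qquad D_k(N)\asymp N^{-1/k}\quad(k\ge3).$$

The case $k=2$ is the discrepancy form of the up-right matching theorem of Shor [21], Leighton and Shor [15] and Rhee and Talagrand [20]. For $k\ge3$, see Dudley [6] and Han [11].

Let $V_1,\dots,V_N$ be i.i.d. uniform covariates in $[0,1]^d$, independent of the data, and let $\mathcal C$ consist of the plans $(f(V_i))_{i\le N}$ with $f$ nonincreasing in each coordinate. The subgraph of $f\wedge 1$ is a lower layer, and $f\wedge1$ is a mixture of indicators of lower layers. Hence

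$$\Big|\mathbb E\Delta_n-\frac Nn D_{d+1}(N)\Big|\le \frac NnD_d(N)+n^{-1/2}.\tag{3}$$

By the bounded differences inequality [17], $\Delta_n-\mathbb E\Delta_n=O_P(n^{-1/2})$. So if $d\ge2$ and $\gamma n\le N\le(1-\gamma)n$, the minimax risk given the covariates is of order $n^{-1/(d+1)}$ with probability tending to one.

### 2.2. Exact minimaxity for polynomially many orders

For a permutation $\tau$ of $\{1,\dots,N\}$, let $\mathcal C_\tau=\{c:\ c_{\tau(1)}\ge\dots\ge c_{\tau(N)}\}$.

**THEOREM 3.** – *Fix $\gamma,p>0$. Assume that $\gamma n\le N\le(1-\gamma)n$ and that $\mathcal C$ is a nonempty union of at most $n^p$ sets $\mathcal C_\tau$. Then, as $n\to\infty$,*

$$\inf_T\mathcal R_n(T)\sim\mathcal R_n(\widehat F),$$

*and both sides are of order $n^{-1/2}(\ln n)^{3/4}$.*

*Remark 2.* – This covers withdrawal according to a linear score. Let $V_1,\dots,V_N$ be distinct points of $\mathbb R^d$, with $d$ fixed, and allow all plans $c_i=\varphi(\langle b,V_i\rangle)$ with $b\in\mathbb R^d$ and $\varphi$ nondecreasing. The hyperplanes $\langle b,V_i-V_j\rangle=0$ define at most $N^{2d}$ orders. Thus no estimator attains the rate $n^{-1/2}$, and none improves on the constant of the Kaplan–Meier estimator.

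### 2.3. Sharpness of Theorem 1

**THEOREM 4.** – *Let $\mathcal C=[0,\infty]^N$, with $N/\sqrt n\to\infty$ and $N/n\to0$. For $0<\alpha\le\frac12(\frac1e-\frac14)$, set*

$$T^\alpha_z=\Big(\widehat F_z+\frac{\alpha N}{n(1-\widehat G_z)}\Big)\wedge1 .$$

*Then*

$$\mathcal R_n(\widehat F)\sim\frac{N}{en},\qquad \mathcal R_n(T^\alpha)\sim\Big(\frac1e-\alpha\Big)\frac Nn,\qquad r_n(T^\alpha)\sim\alpha\frac Nn .$$

So the Kaplan–Meier estimator is not always asymptotically minimax, and neither term on the left of (2) can be given a coefficient smaller than one.

## 3. A FINITE SAMPLE FORM OF TSIATIS' THEOREM

Order observations by time, deaths first, and write $z\wedge z'$ for the coordinatewise minimum of two data sets. In particular $Z_i^c=Z_i\wedge(c_i,0)$. Fix $m\ge1$, let $M=2m+2$, and identify the values

$$(0,0)<(1,1)<(1,0)<\dots<(m,1)<(m,0)<(m+1,0)$$

with the integers $1,\dots,M$, which we call *slots*.

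Let $Q$ be a law on the slots which charges the last one, and let $q_s=Q(]s,M])/Q([s,M])$. Then $Q$ is the law of an observation in the ordinary model with

$$1-F(j)=\prod_{i=1}^jq_{2i},\qquad 1-G(j)=\prod_{i=0}^jq_{2i+1}\qquad(0\le j\le m),\tag{4}$$

the remaining masses of $F$ and $G$ being put at $m+2$ and $m+1$. This is Tsiatis' observation. When $Q$ is the empirical law of a data set, (4) gives its Kaplan–Meier estimators. Taking the minimum of two independent observations multiplies the $q_s$.

Let $z$ be a *deterministic* data set with values in the slots. Let $a_s$ be the number of its observations beyond slot $s$, so that $a_0=n$ and $q_s=a_s/a_{s-1}$. We assume that, for some $\beta\in\,]0,1]$,

$$a_s\ge\beta n(1-s/M)\qquad(1\le s<M).\tag{5}$$

Given $0<\eta\le1/10$, let

$$\sigma_s=\tfrac14\,\eta\,M^{-1/4}(M-s)^{-3/4}\qquad(1\le s<M),$$

so that $\sum_s\sigma_s\le\eta$. Let the $\theta_s$ be independent, with densities $2\sigma_s^{-1}\sin^2(\pi y/\sigma_s)$ on $[0,\sigma_s]$. This prior is familiar from applications of the van Trees inequality [10]. Given $\theta$, let $\zeta_1,\dots,\zeta_n$ be i.i.d. slots with

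$$\mathbb P(\zeta_i>s\mid\theta)=e^{-\theta_1-\dots-\theta_s}\qquad(s<M).$$

The law of $(\theta,\zeta)$ does not depend on $z$. Let $z^*$ be an independent $n$-sample from the empirical law of $z$, and put

$$x=z\wedge\zeta,\qquad x^*=z^*\wedge\zeta .$$

Each observation of $x$ equals that of $z$ with probability at least $1-\eta$. Given $\theta$, the data set $x^*$ is a sample from the ordinary model. We write $\widehat S_z=1-\widehat F_z$.

**THEOREM 5.** – *There are absolute constants $b_0\in\,]0,1]$ and $C$ such that the following holds under* (5), *provided that $M\le b_0\eta^2\sqrt{\beta n}$.*

(i) *As unordered samples, $x$ and $x^*$ have laws at total variation distance at most $\eta$.*

(ii) *Fix $j\le m$, and let $u=\exp(-\sum_{i=1}^j\theta_{2i})$ and $v=\exp(-\sum_{i=0}^j\theta_{2i+1})$. For each of $y=x$ and $y=x^*$, with probability at least $1-\eta$, the last slot of $y$ is occupied and $\omega=1-\widehat G_y(j)$ satisfies*

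$$\Big|\frac{\omega}{v\,(1-\widehat G_z(j))}-1\Big|\le\eta,\qquad \omega\,\big|\widehat S_y(j)-u\widehat S_z(j)\big|\le\frac C{\sqrt{\eta n}} .$$

(iii) *If $z'$ is a second data set satisfying* (5), *the laws of $x^*$ and $x'^*$ are at total variation distance at most $\pi\,d(q,q')$, where*

$$d(q,q')^2=\sum_{s<M}\sigma_s^{-2}\ln^2(q_s/q_s').$$

The number of slots may be of order $\sqrt n$. This is what allows us to round the data at a cost of order $n^{-1/2}$.

## 4. PROOFS

A stable family is a finite union of sets defined by inequalities between coordinates, so the suprema below are universally measurable. We write $S=1-F$, $d\Lambda=dF/S^-$, and $R_z(t)=\#\{i:w_i>t\}$. A superscript minus denotes the left limit.

### 4.1. Preliminaries

Since $R_z=n\widehat S_z(1-\widehat G_z)$, the signed error of the Kaplan–Meier estimator is

$$\ell_z(t):=\big(1-\widehat G_z(t)\big)\big(\widehat S_z(t)-S(t)\big)=\frac{R_z(t)}n-\big(1-\widehat G_z(t)\big)S(t).\tag{6}$$

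For $t>w_{(n)}$ it lies between $\ell_z(w_{(n)})$ and $0$. Hence $L(\widehat F,F,z)=\|\ell_z\|_\infty$.

**LEMMA 1.** – *For any $F,G$ there are an increasing map $\phi$ and a sample $Z'$ from an ordinary model with continuous distribution functions such that, almost surely, $\ell_{Z^c}(t)=\ell_{Z'^{\phi(c)}}(\phi(t))$ for all $c$ and $t$.*

*Proof.* – Let $\phi(t)=t+F(t)+G(t)$. Given $X_i=t$, draw $X_i'$ uniformly between $\phi^-(t)$ and $t+F(t)+G^-(t)$. Given $Y_i=t$, draw $Y'_i$ uniformly between $t+F(t)+G^-(t)$ and $\phi(t)$. This removes the atoms, preserves the order of the events and breaks ties with deaths first. The new factors of the two product-limit estimators telescope to the old ones. □

For a fixed plan $c$, let $\xi_c$ be the centered empirical distribution function of the times in $Z^c$. Let $\xi^1_c$ be the centered empirical subdistribution function of its deaths. Put $\Gamma_c=2\|\xi_c^1\|_\infty+\|\xi_c\|_\infty$ and, when $S(t)>0$,

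$$\Xi_c(\chi,t)=\int_{[0,t]}\frac{S(t)}{S(s)}\,\chi(s)\,\big(d\xi^1_c(s)+\xi_c^-(s)\,d\Lambda(s)\big).$$

**LEMMA 2.** – (a) *Let $z=Z^c$, $t\le w_{(n)}$ and $S(t)>0$. Then $\ell_z(t)=-\Xi_c(\widehat\chi,t)$, where $\widehat\chi(s)=(1-\widehat G_z(t))/(1-\widehat G_z^-(s))$.*

(b) *If $\chi$ is nondecreasing and $[0,1]$ valued, then $|\Xi_c(\chi,t)|\le\Gamma_c$.*

(c) *If $\mathcal C$ is stable, then $\mathbb E\sup_{c\in\mathcal C}\Gamma_c\le3\Delta_n$.*

*Proof.* – Let $\widehat\Lambda_z$ be the Nelson–Aalen estimator. Duhamel's equation [9] reads

$$\widehat S_z(t)-S(t)=-\int_{[0,t]}\frac{S(t)}{S(s)}\,\widehat S^-_z(s)\,d(\widehat\Lambda_z-\Lambda)(s).$$

Now $\widehat S_z^-=R_z^-/(n(1-\widehat G_z^-))$. For fixed $c$, the measure $n^{-1}R_z^-\,d(\widehat\Lambda_z-\Lambda)$ has mean zero, so it equals $d\xi^1_c+\xi_c^-d\Lambda$. This proves (a).

In (b), the function $S(t)\chi/S$ is a mixture of indicators of intervals, with total weight at most one. Moreover $\int_{[0,t]}d\Lambda/S=1/S(t)-1$. These two facts bound the two parts of the integral.

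For (c), let $H^1(t)=\mathbb P(W_1\le t,\delta_1=1)$. By a quantile transformation, the indicator that subject $i$ is seen to die by time $t$ can be written $\mathbf 1\{U_i\le H^1(c_i\wedge t)\}$. The vector $(H^1(c_i\wedge t))_{i\le N}$ belongs to $\mathcal C$. By the DKW inequality, the unexposed subjects contribute at most $n^{-1/2}$ in expectation. So $\mathbb E\sup_c\|\xi^1_c\|_\infty\le\Delta_n$. The same argument applies to $\xi_c$, with the plans $(\mathbb P(W_1\le t)\mathbf 1_{\{c_i>t\}})_{i\le N}$. □

### 4.2. Proof of Theorem 5

Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $\mathsf h$ dominates total variation and is contracted by Markov kernels. Its square is jointly convex and subadditive over products. The square root of the density of $\theta_s$ has a derivative of $\mathbb L^2$ norm $\pi/\sigma_s$. Hence

$$\mathsf h\big(\mathrm{law}(\theta_s),\mathrm{law}(\theta_s+y)\big)\le\pi|y|/\sigma_s\qquad(y\in\mathbb R).\tag{7}$$

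The law of $x^*$ given $\theta$ depends only on the numbers $\theta_s-\ln q_s$, so (iii) follows from (7).

#### 4.2.1. Two Markov chains

Let $A_s$ be the number of observations of $x$, or of $x^*$, beyond slot $s$. These numbers determine the unordered sample. Let $Q_{s,b}$ be the binomial law with parameters $b$ and $e^{-\theta_s}$, averaged over $\theta_s$.

Consider $x$, and condition on $A_0,\dots,A_{s-1}$, with $A_{s-1}=k$. By symmetry, the $k$ remaining subjects form a uniform subset of the $a_{s-1}$ subjects with $z_i\ge s$. The number $B$ of them with $z_i>s$ is therefore hypergeometric. Given $B$, the law of $A_s$ is $Q_{s,B}$.

For $x^*$ the same description holds, with a binomial variable $B^*$ of parameters $k$ and $q_s$. In both cases $(A_s)$ is a Markov chain. Both $B$ and $B^*$ have mean $\mu=kq_s$ and variance at most $\mu(1-q_s)$.

#### 4.2.2. Comparison of one step

Represent $Q_{s,b+1}$ as the law of the number of clocks, among $b+1$ standard exponential ones, which have not rung at time $\theta_s$. The first rings at an exponential time $E$ of rate $b+1$, and $b$ fresh clocks remain. So $Q_{s,b}$ and $Q_{s,b+1}$ are the images of the laws of $\theta_s$ and $\theta_s-E$ under one and the same kernel, which sends negative times to $b+1$. By (7) and convexity,

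$$\mathsf h(Q_{s,b},Q_{s,b+1})\le\frac{\sqrt2\,\pi}{\sigma_s(b+1)}.$$

Take $B$ and $B^*$ independent. If both are at least $\mu/2$, then

$$\mathsf h(Q_{s,B},Q_{s,B^*})\le\frac{2\sqrt2\,\pi\,|B-B^*|}{\sigma_s\mu}.$$

The opposite event has probability at most $8(1-q_s)/\mu$ by Chebyshev's inequality, and $\mathsf h^2\le2$ always. By convexity again, when $k\ge a_{s-1}/2$ the squared distance between the two transition laws is at most

$$\frac{C(1-q_s)}{\sigma_s^2\,kq_s}\le\frac{2C}{\sigma_s^2}\Big(\frac1{a_s}-\frac1{a_{s-1}}\Big).\tag{8}$$

#### 4.2.3.Proof of (i)

Summation by parts and (5) give, with $l=M-s$,

$$\sum_{s<M}\frac1{\sigma_s^2}\Big(\frac1{a_s}-\frac1{a_{s-1}}\Big)\le\frac{16M^{3/2}}{\eta^2\beta n}\sum_{l=1}^{M-1}\frac{l^{3/2}-(l-1)^{3/2}}l\le\frac{48M^2}{\eta^2\beta n}.\tag{9}$$

Call a path *regular* if $A_s\ge a_s/2$ for all $s<M$. For $x$, and given $\theta$, the variable $A_s$ is binomial with $a_s$ trials and success probability at least $9/10$. By Hoeffding's inequality, the path is irregular with probability at most

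$$\sum_{s<M}e^{-a_s/8}\le 8M^2/(\beta n).$$

Introduce a third chain, which moves like that of $x^*$ when $A_{s-1}\ge a_{s-1}/2$ and like that of $x$ otherwise. Backward induction on the affinity $1-\mathsf h^2/2$ shows that its squared distance to the chain of $x$ is at most the sum of the right-hand sides of (8). It gives each regular path the same probability as the chain of $x^*$. Therefore the total variation distance in (i) is at most

$$\frac{CM}{\eta\sqrt{\beta n}}+\frac{8M^2}{\beta n}\le\frac\eta4,$$

if $b_0$ is small enough. It also follows that each of the two paths is irregular with probability at most $\eta/2$.

#### 4.2.4. Proof of (ii)

Condition on $\theta$ and let $\rho_s=q_se^{-\theta_s}$. In both chains, given the past, $A_s$ has mean $\rho_sA_{s-1}$ and variance at most $\rho_s(1-\rho_s)A_{s-1}$.

Let $\Pi$ be the product of the factors $A_s/(\rho_sA_{s-1})$ over the even slots $s\le2j+1$, or over the odd ones. A factor is replaced by $1$ when $A_{s-1}<a_{s-1}/2$. Put $R=a_{2j+1}=R_z(j)$. Then $\mathbb E\Pi=1$ and

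$$\mathbb E\Pi^2\le\exp\Big(2\sum_{s\le2j+1}\Big(\frac{e^{\theta_s}}{a_s}-\frac1{a_{s-1}}\Big)\Big)\le e^{3/R}.$$

So both products are within $C/\sqrt{\eta R}$ of $1$ with probability at least $1-\eta/2$. Since $R\ge\beta n/M\ge b_0^{-2}\eta^{-4}$, this bound is at most $\eta$ for small $b_0$.

On a regular path the last slot is occupied, and the two products are

$$\frac{\widehat S_y(j)}{u\widehat S_z(j)}\qquad\text{and}\qquad\frac\omega{v(1-\widehat G_z(j))}.$$

As $\widehat S_z(j)(1-\widehat G_z(j))=R/n$ and $R\le n$, both inequalities of (ii) follow. □

### 4.3. Proof of Theorem 1

From now on, constants may depend on $\gamma$ and $\eta$. Let $\overline{\mathcal C}$ be the set of plans of $\mathcal C$ with values in $\{0,\dots,m,\infty\}$. The next lemma is proved in Appendix A.

**LEMMA 3.** – *Let $\mathcal C$ be stable, $N\le(1-\gamma)n$, $0<\eta\le1/10$ and $K=\lceil4/(\gamma\eta)\rceil$. Let $J$ be an integer with $K<J\le\sqrt n$, and $m=J-K$. For every $F,G$ there is a law $\overline Q$ on the slots, with $\overline Q(w>j)=1-j/J$ for $j\le m$, such that an $n$-sample $\overline Z$ from $\overline Q$ satisfies*

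$$\mathbb E\max_{c\in\overline{\mathcal C},\,j\le m}|\ell_{\overline Z^c}(j)|\ \ge\ (1-5\eta)\,\mathbb E\sup_{c\in\mathcal C}\|\ell_{Z^c}\|_\infty-\frac CJ .$$

*On the left, $\ell$ refers to the survival function $\overline S$ associated with $\overline Q$ by* (4). *Moreover, with probability at least $1-C/\sqrt n$, all the $\overline Z^c$, $c\in\overline{\mathcal C}$, satisfy* (5) *with $\beta=\gamma/2$.*

Take $\eta=\varepsilon/11$ and $J=\lfloor\frac12b_0\eta^2\sqrt{\gamma n/2}\rfloor$. If $J\le K$, then $n$ is bounded and (2) is trivial. Otherwise fix $F,G$ and apply Lemma 3. Since $M\le2J$, the condition on $M$ in Theorem 5 holds.

Let $(c,j)$ attain the maximum in the lemma, and put $z=\overline Z^c$. Take $(\theta,\zeta)$ independent of $\overline Z$. Given $\theta$, the data set $\overline Z\wedge\zeta$ is a sample from an ordinary model, whose lifetime distribution $F_\theta$ satisfies $1-F_\theta(j)=u\overline S(j)$. Furthermore

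$$x=z\wedge\zeta=(\overline Z\wedge\zeta)^c .$$

Thus the loss $L_1=L(T,F_\theta,x)$ satisfies $\mathbb EL_1\le\mathcal R_n(T)$.

Now condition on a value of $\overline Z$ for which (5) holds. On the event in (ii),

$$\omega\big(\widehat S_x(j)-u\overline S(j)\big)=\kappa\,\ell_z(j)+O(n^{-1/2}),\qquad \kappa=\frac{\omega u}{1-\widehat G_z(j)}\in[1-2\eta,1+\eta].\tag{10}$$

Here we used $uv\ge1-\eta$.

Construct $x^*$ with its own copy $\theta^*$ of $\theta$. Given $\theta^*$, it is an ordinary sample, whose two survival functions at $j$ are $u^*\widehat S_z(j)$ and $v^*(1-\widehat G_z(j))$. Let $L_2$ be the loss of $T$ on this sample, with the weight used in $r_n$. Then $\mathbb E(L_2\mid\overline Z)\le r_n(T)$.

By (i), we can couple the two constructions, conditionally on $\overline Z$, so that the unordered samples coincide with probability at least $1-\eta$. With probability at least $1-3\eta$, they coincide and (ii) holds for both. On this event $T$, $\omega$ and $\widehat S$ take the same values on the two samples, and

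$$\omega\,|\widehat S_x(j)-u^*\widehat S_z(j)|\le Cn^{-1/2},\qquad v^*(1-\widehat G_z(j))\ge(1-\eta)\,\omega .$$

The triangle inequality and (10) then give

$$L_1+L_2\ge(1-\eta)\,\omega\,\big|u\overline S(j)-u^*\widehat S_z(j)\big|\ge(1-3\eta)|\ell_z(j)|-Cn^{-1/2}.$$

Integrating, and using $|\ell|\le1$ where (5) fails, we get

$$\mathcal R_n(T)+r_n(T)\ge(1-6\eta)\,\mathbb E|\ell_z(j)|-Cn^{-1/2}.$$

Lemma 3 and a supremum over $F,G$ yield (2). □

### 4.4. Proof of Theorem 2

For the upper bounds, Lemma 1 lets us assume that $F$ and $G$ are continuous. Then $\sup_cL(\widehat F,F,Z^c)\le\sup_c\Gamma_c$ by Lemma 2. The right-hand side has mean at most $3\Delta_n$, and changes by at most $3/n$ when one $Z_i$ changes. The bounded differences inequality [17] gives the tail bound.

For the lower bound, let $F$ be uniform on $[0,1]$ and $Y_i=2$. Outside an event of probability at most $C/\sqrt n$, at least $\gamma n/4$ unexposed subjects outlive $1/2$. Then $1-\widehat G_z\ge R_z/n\ge\gamma/4$ on $[0,1/2]$ for every $z=Z^c$. On this interval, therefore,

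$$|\widehat F_z-F|\le\epsilon:=\frac4\gamma\sup_{c\in\mathcal C}\|\ell_{Z^c}\|_\infty .$$

Let $g_c(t)=n^{-1}\#\{i\le n:c_i\ge t\}$. Let $z'$ be the data under the plan equal to $\infty$ where $c_i\ge t$ and to $0$ elsewhere. Counting the subjects at risk at $t>0$ gives

$$(1-\widehat G_z^-(t))\widehat S_z^-(t)=g_c(t)\widehat S^-_{z'}(t).$$

Hence $|1-\widehat G_z^--g_c|\le4\epsilon$ on $[0,1/2]$, and

$$|\xi_c^1(1/2)|=\Big|\int_{[0,1/2]}(1-\widehat G^-_z)\,d(\widehat F_z-F)+\int_0^{1/2}(1-\widehat G_z^--g_c)\,dF\Big|\le3\epsilon .$$

The sum defining $\Delta_n$ splits into the contributions of $[0,1/2]$ and $]1/2,1]$. By stability and a shift modulo one, their suprema have the same law. The first contribution is $\xi_c^1(1/2)$, apart from the unexposed subjects. Thus

$$\Delta_n\le C\big(\mathcal R_n(\widehat F)+n^{-1/2}\big)\le C'\big(\mathcal R_n(T)+n^{-1/2}\big),$$

by Theorem 1 and $r_n\le\mathcal R_n$. Finally $\mathcal R_n(T)\ge1/(C\sqrt n)$, since the model contains the estimation of a Bernoulli parameter from uncensored data. □

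### 4.5. Proof of Theorem 3

We replace the ordinary sample of Section 4.3 by a second manipulated sample, whose error has the opposite sign. Constants may now also depend on $p$. Let $\lambda_n=n^{-1/2}(\ln n)^{3/4}$.

For a single order, (3) with $d=1$ gives $\Delta_n\asymp\lambda_n$. By bounded differences, a maximum over $n^p$ orders adds $O(\sqrt{\ln n/n})=o(\lambda_n)$. Theorem 2 then gives the order of both risks.

Fix $\eta$ and $F,G$, and apply Lemma 3 with $J=\lfloor\sqrt n(\ln n)^{-2/3}\rfloor$, so that $1/J=o(\lambda_n)$. All estimates below are uniform in $F,G$ and $T$. The quantities $\xi_c,\xi_c^1,\Gamma_c,\Xi_c$ now refer to $\overline Z$.

#### 4.5.1. Linearization

For a fixed $c\in\overline{\mathcal C}$, let $a_s,q_s$ refer to $\overline Z^c$. Put $\bar a_s=\mathbb Ea_s$ and $\bar q_s=\bar a_s/\bar a_{s-1}$. Because of the unexposed subjects and the form of $\overline Q$,

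$$\bar a_s\ge\gamma n(1-s/M),\qquad \bar a_{s-1}\le2\bar a_s/\gamma\qquad(s<M).$$

Both $a_s$ and $a_{s-1}-a_s$ are sums of independent indicators. Each such sum is determined by $s$, one of the orders, and two initial segments of that order. So there are only polynomially many of them. By Bernstein's inequality, with probability $1-O(1/n)$ each such sum $\Sigma$ satisfies

$$|\Sigma-\mathbb E\Sigma|\le C\big(\sqrt{\mathbb E\Sigma\,\ln n}+\ln n\big).$$

Since $1/q_s=1+(a_{s-1}-a_s)/a_s$, on this event

$$\ln^2\frac{q_s}{\bar q_s}\le C\ln n\,\Big(\frac1{\bar a_s}-\frac1{\bar a_{s-1}}\Big)+\frac{C\ln^2n}{\bar a_s^2}.$$

Applying (9) to $(\bar a_s)$, we obtain for all $c\in\overline{\mathcal C}$

$$d(q,\bar q)^2\le C\Big(\frac{M^2\ln n}n+\frac{M^3\ln^2n}{n^2}\Big)=o(1).\tag{11}$$

At time $j$, the function of Lemma 2(a) is $\widehat\chi(i)=\prod_{l=i}^jq_{2l+1}$. Define the deterministic function $\chi_c$ in the same way from $\bar q$. By Cauchy–Schwarz,

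$$\sum_s|\ln(q_s/\bar q_s)|\le d(q,\bar q).$$

So $\widehat\chi-\chi_c$ has supremum and variation $o(1)$. It is thus a difference of two nonnegative nondecreasing functions of size $o(1)$, and Lemma 2 gives

$$\mathbb E\max_{c\in\overline{\mathcal C},\,j\le m}\big|\ell_{\overline Z^c}(j)+\Xi_c(\chi_c,j)\big|=o(\lambda_n).\tag{12}$$

The maximum of $|\Xi_c(\chi_c,j)|$ over one order has a law which does not depend on the order, and it has differences bounded by $3/n$. Restricting the maximum in Lemma 3 to a single order therefore costs $o(\lambda_n)$. After relabelling, we only consider plans with $c_1\ge\dots\ge c_N$.

#### 4.5.2. Two samples with opposite errors

Komlós, Major and Tusnády [14] proved that a uniform sample of size $b$ and a Brownian bridge $B^0$ can be coupled so that

$$\mathbb E\sup_{y\in[0,1]}\Big|\sum_{i\le b}(\mathbf 1_{\{U_i\le y\}}-y)-\sqrt b\,B^0(y)\Big|\le C\ln(b+1).$$

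Cut $\{1,\dots,N\}$ into consecutive blocks of length $b=\lceil\sqrt{n\ln n}\rceil$, the last possibly shorter. Independently in each block, couple a sample $(U_i)$ with a bridge and a sample $(U_i')$ with the opposite bridge.

Let $1\ge y_1\ge\dots\ge y_N\ge0$. In each block, bound the indicators below by using the smallest $y_i$ of the block, and above by using the largest. The oscillations of $y$ over the blocks add up to at most one. Hence

$$\mathbb E\sup_y\Big|\sum_{i\le N}\big(\mathbf 1_{\{U_i\le y_i\}}+\mathbf 1_{\{U'_i\le y_i\}}-2y_i\big)\Big|\le C\frac nb\ln n+2b\le C'\sqrt{n\ln n}.$$

Complete each sample by $n-N$ independent uniform variables. Map them to two samples $\overline Z,\overline Z'$ from $\overline Q$, assigning the first subintervals of $[0,1]$ to the death slots in chronological order. As in Lemma 2(c), the preceding bound gives

$$\mathbb E\max_c\|\xi^1_c+\xi'^{\,1}_c\|_\infty=O(\sqrt{\ln n/n}).$$

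The same bound holds for $\xi_c$ and $\xi'_c$ separately, by the DKW inequality and a union bound over initial segments. Apply the proof of Lemma 2(b) to the sums of these processes, and use (12) for each sample. This yields

$$\mathbb E\max_{c,j}\big|\ell_{\overline Z^c}(j)+\ell_{\overline Z'^c}(j)\big|=o(\lambda_n).\tag{13}$$

#### 4.5.3. Conclusion

Let $(c,j)$ maximize $|\ell_{\overline Z^c}(j)|$, and put $z=\overline Z^c$ and $z'=\overline Z'^c$. Outside an event of probability $O(n^{-1/2})$, both satisfy (5), and $d(q,q')=o(1)$ by (11).

Condition on such a pair of samples. By Theorem 5(i) and (iii), for large $n$ the unordered data sets $x$ and $x'$ are at total variation distance at most $3\eta$. Couple them so that, with probability at least $1-5\eta$, they coincide and both satisfy (10).

Let $L_1,L_1'$ be the losses of $T$, defined as in Section 4.3. Each has unconditional mean at most $\mathcal R_n(T)$. On the coupling event,

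$$L_1+L_1'\ge|\kappa\ell_z(j)-\kappa'\ell_{z'}(j)|-\frac C{\sqrt n}\ge2(1-2\eta)|\ell_z(j)|-2|\ell_z(j)+\ell_{z'}(j)|-\frac C{\sqrt n}.$$

By (13) and Lemma 3, $\mathcal R_n(T)\ge(1-12\eta)\mathcal R_n(\widehat F)-o(\lambda_n)$. Let $n\to\infty$ and then $\eta\to0$. □

### 4.6. Proof of Theorem 4

Let $F$ be continuous, and put $\nu_i(s)=\delta_i\mathbf 1_{\{W_i\le s\}}-\Lambda(W_i\wedge s)$. For $z=Z^c$ and $t\le w_{(n)}$, let $\psi(s)=\widehat\chi(s)S(t)/S(s)$. Lemma 2(a) can be written

$$\ell_z(t)=-\Xi_\infty(\widehat\chi,t)+\frac1n\sum_{i\le N}I_i,\qquad I_i=\int_{]c_i,t]}\psi\,d\nu_i,\tag{14}$$

where $\infty$ is the plan without withdrawals. The first term is bounded by $\Gamma_\infty$, whose mean is at most $3/\sqrt n$.

Since $\widehat\chi$ is nondecreasing, $\int_0^y\psi\,d\Lambda\le\psi(y)F(y)$ for $y\le t$. In particular $I_i\ge0$ when $X_i\le Y_i\wedge t$. Therefore

$$-\mathbf 1_{\{X_i>Y_i\wedge t\}}\frac{S(t)F(Y_i\wedge t)}{S(Y_i\wedge t)}\ \le\ I_i\ \le\ \mathbf 1_{\{X_i\le t\}}\frac{S(t)}{S(X_i)}.$$

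The left side has mean at least $-S(t)F(t)\ge-1/4$. The right side has mean $-S(t)\ln S(t)\le1/e$. They are functions of uniformly bounded variation, respectively of $W_i$ (for each value of $\delta_i$) and of $X_i$. So the DKW inequality controls their centered sums uniformly in $t$.

Thus, for a variable $\Theta$ with $\mathbb E\Theta\le C/\sqrt n$,

$$-\frac N{4n}-\Theta\le\ell_{Z^c}(t)\le\frac N{en}+\Theta\qquad\text{for all }c,t.$$

Lemma 1 extends this to all $F,G$. Before truncation at $1$, which only reduces the loss, the signed error of $T^\alpha$ is $\ell-\alpha N/n$. As $1/4+\alpha\le1/e-\alpha$, we get, up to terms $O(n^{-1/2})$,

$$\mathcal R_n(\widehat F)\le\frac N{en},\qquad\mathcal R_n(T^\alpha)\le\Big(\frac1e-\alpha\Big)\frac Nn,\qquad r_n(T^\alpha)\le\alpha\frac Nn .\tag{15}$$

Conversely, take standard exponential lifetimes, $Y_i=2$, $t=1$, and $c_i=(1-1/n)X_i$ for $i\le N$. Then $\widehat\chi\ge1-N/R_z(1)$, which tends to $1$ in probability, and

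$$I_i\ge\widehat\chi(X_i)\,e^{X_i-1}\mathbf 1_{\{X_i\le1\}}-2/n.$$

By (14), $\ell_z(1)\ge(1/e-o_P(1))N/n$. So the first bound in (15) is asymptotically exact. Theorem 1 then forces the other two to be exact as well. □

## 5. CONCLUSION

We mention three questions that the results above leave open.

### 5.1. The best universal factor

Under the assumptions of Corollary 1, the limiting ratio of the risk of $\widehat F$ to the minimax risk is at most $2$. It equals $1$ in Theorem 3, and it is at least $2/(1+e/4)\approx1.19$ in Theorem 4. We do not know its largest possible value.

### 5.2. The unexposed subjects

The condition $N\le(1-\gamma)n$ keeps the number at risk comparable to a deterministic function. This lets us choose the grid and the prior before the data are seen. We do not know whether (2) holds for $N=n$.

### 5.3. Smooth distributions

Like (1), our risks are uniform over all $F$ and $G$, and the priors of Section 3 have irregular hazards. The lower bounds do not show that the same price must be paid when $F$ is known to be smooth or to belong to a parametric family.

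## APPENDIX A

### A.1. Proof of Lemma 3

By Lemma 1, we may assume that $F$ and $G$ are continuous. Choose $0=t_0<\dots<t_{J-1}<t_J=\infty$ with $\mathbb P(W_1>t_i)=h_i:=1-i/J$. Call $]t_{i-1},t_i]$ the $i$th cell. Set $\overline Z_l=(i,\delta_l)$ if $W_l$ is in a cell $i\le m$, and $\overline Z_l=(m+1,0)$ otherwise.

Let $D=2n/J$. Let $\Omega$ be the event that each cell contains at most $D$ of the $W_l$, and at least $\gamma n/(2J)$ of those with $l>N$. Chernoff's bounds give

$$\mathbb P(\Omega^c)\le2Je^{-\gamma n/(8J)}\le C/\sqrt n .$$

On $\Omega$, every $\overline Z^c$ has $a_s\ge\frac\gamma2n(1-\frac s{2J})$ for $s<M$. Since $M\le2J$, this is (5). From now on we work on $\Omega$.

Fix $c\in\mathcal C$, $t>0$ and $z=Z^c$. Both terms on the right of (6) are nonnegative and nonincreasing. So for $t>t_m$,

$$|\ell_z(t)|\le|\ell_z(t_m)|+KD/n .$$

We may therefore suppose that $t$ lies in a cell $j\le m$. We may also replace every $c_l>t$ by $\infty$, which does not change $\ell_z(t)$.

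Put $R_i=R_z(t_i)$ and $\epsilon=D/R_j$. The definitions of $\Omega$ and $K$ give

$$\frac1{J-j}\le\epsilon\le\eta,\qquad R_j\le R_z(t)\le(1+\epsilon)R_j .$$

Let $d_i\le D$ be the number of deaths of $z$ in cell $i$, and let $A=\sum_{i\le j}d_i/R_{i-1}$. By telescoping, $\sum_{i\le j}d_i/R_i\le A+\epsilon$. Each death in cell $i$ increases $-\ln\widehat S_z$ by an amount between $1/R_{i-1}$ and $1/R_i$. Hence

$$A-\epsilon\le-\ln\widehat S_z(t)\le A+\epsilon .\tag{16}$$

Similarly, let $f_i\le1/J$ be the probability that $Z_1$ is a death in cell $i$. Both $-\ln S(t_j)$ and $-\ln\overline S(j)$ lie between $\sum_{i\le j}f_i/h_{i-1}$ and $\sum_{i\le j}f_i/h_i$. These sums differ by at most $1/(J-j)$, and so do $\ln S(t)$ and $\ln S(t_j)$. Thus

$$|\ln\overline S(j)-\ln S(t)|\le2\epsilon .\tag{17}$$

We now round the plan in two ways, leaving the values $0$ and $\infty$ unchanged. If $c_l$ lies in cell $i\le j$, put $c_l^\uparrow=i$ and $c_l^\downarrow=i-1$. Both plans belong to $\overline{\mathcal C}$. Let $z^\uparrow,z^\downarrow$ be the results of applying them to $\overline Z$. Each has exactly $R_j$ observations after time $j$.

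In $z^\uparrow$, at time $i$, there are $R_{i-1}$ subjects at risk and at least $d_i$ deaths. In $z^\downarrow$, there are at most $d_i$ deaths at time $i$, and at least $R_i$ subjects remain just after them. Therefore

$$-\ln\widehat S_{z^\uparrow}(j)\ge A,\qquad-\ln\widehat S_{z^\downarrow}(j)\le A+\epsilon .\tag{18}$$

Write $\ell_z(t)=n^{-1}R_z(t)(1-e^\rho)$, with $\rho=\ln(S(t)/\widehat S_z(t))$. Define $\rho^\uparrow$ and $\rho^\downarrow$ likewise at time $j$, using $\overline S$. By (16)–(18),

$$\rho^\uparrow\ge\rho-4\epsilon,\qquad\rho^\downarrow\le\rho+4\epsilon .$$

Choose $c^\uparrow$ if $\rho\ge0$, and $c^\downarrow$ otherwise. The resulting error at time $j$ has absolute value at least

$$\frac{R_j}n\Big((1-4\epsilon)|1-e^\rho|-8\epsilon\Big)\ge(1-5\eta)|\ell_z(t)|-\frac{16}J .$$

Taking the supremum over $c$ and $t$, and then expectations, proves the lemma. □
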